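# Sharp lower bounds for relaxed inertial proximal splitting for strongly monotone hierarchical equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how fast the relaxed inertial proximal splitting algorithm (RIPSA) of Mazgouri, Riahi and Théra can converge. The Hilbert space is infinite-dimensional, the lower level is monotone, the upper level is strongly monotone, and the solution admits a multiplier. Call a deterministic method *primal* if it evaluates the upper-level resolvent only on the closed affine hull of the lower-level solution set. For every primal method and every nonincreasing square-summable sequence $\{\varepsilon_k\}$, we construct a problem on which the $k$-th error is at least $\varepsilon_k$ for all $k$. The same holds for (RIPSA) with arbitrary steps and weights, a constant anchor, and penalty parameters bounded away from zero. Conversely, splitting without inertia has square-summable errors if the penalty satisfies a summability condition. If the method may leave the affine hull, or if the upper level is a minimization problem, the exact condition becomes $\sum k\varepsilon_k^2<\infty$. Thus inertia improves the worst-case order of primal splitting for minimization problems, but not for general equilibrium problems.

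# 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $F,G:C\times C\to\mathbb R$ be monotone bifunctions. We write $\mathbf S_F$ for the solution set of

$$\text{find } x^*\in C \text{ with } F(x^*,y)\ge 0 \text{ for all } y\in C, \tag{EP}$$

and we consider the hierarchical problem

$$\text{find } \bar x\in \mathbf S_F \text{ with } G(\bar x,y)\ge 0 \text{ for all } y\in \mathbf S_F. \tag{HEP}$$

**Splitting schemes.** The composition of two resolvents with vanishing steps goes back to Passty [2]. Attouch, Czarnecki and Peypouquet [3] combined it with penalization. Proximal methods for (HEP) were developed by Moudafi [4] and by Chbani and Riahi [5], and an inertial splitting scheme was studied in [6]. Mazgouri, Riahi and Théra [1] added relaxation and a contraction $g$:

$$x_{k+1}=\alpha_kx_k+\beta_k\,J_{r_k}^{\lambda_kF}\circ J_{r_k}^G\big((1-\gamma_k)x_k+\gamma_kx_{k-1}\big)+(1-\alpha_k-\beta_k)g(x_k). \tag{RIPSA}$$

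Their results include ergodic convergence for monotone $G$ and strong convergence for strongly monotone $G$, without rates. We ask how much speed the additional parameters can provide.

**Acceleration.** For strongly monotone inclusions, splitting methods that carry a dual variable bring the distance to the solution down to $O(1/k)$ [7–9]. For minimization problems, inertia accelerates smoothing and penalty methods without any dual variable [10, 11]. Fast diagonal methods for hierarchical problems are studied in [12, 13]. One might therefore expect a well-tuned (RIPSA) to reach the order $1/k$.

**Lower bounds.** The technique of revealing one coordinate per oracle call comes from Nemirovski and Yudin [14]. It has been applied to proximal and resolvent oracles [9, 15, 16] and to first-order methods for simple bilevel programs [17]. Davis and Yin [18] give single problems on which particular splitting algorithms are slow at every iteration. A lower bound valid for all resolvent methods cannot exceed the order $1/k$, since that order is attained. We are not aware of an earlier bound that separates the whole family of inertial variants of Passty's scheme from the methods with a dual variable.

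We prove such a separation, in an exact form. Call a nonincreasing sequence $\{\varepsilon_k\}$ of nonnegative numbers *unavoidable* for a class of methods if each method in the class has a problem on which $\|x_k-\bar x\|\ge\varepsilon_k$ for every $k$. Consider deterministic methods that use one resolvent of $G$ per iteration, in infinite dimension, with $G$ strongly monotone and a multiplier at $\bar x$. The unavoidable sequences are then exactly the following.

| Points where $J_r^G$ is evaluated | Upper level is a minimization | General upper level |
|---|---|---|
| Closed affine hull of $\mathbf S_F$ | $\sum k\varepsilon_k^2<\infty$ | $\sum \varepsilon_k^2<\infty$ |
| Anywhere | $\sum k\varepsilon_k^2<\infty$ | $\sum k\varepsilon_k^2<\infty$ |

The upper right entry is the main result. In that case $1/(\sqrt k\log(k+1))$ is unavoidable, while $1/\sqrt{k\log(k+1)}$ is not. The other three entries refine the known order $1/k$.

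**Main contributions.**

- Section 3 constructs a monotone operator whose resolvent, evaluated on a hyperplane, reveals at most one new coordinate of the solution, whatever the step size.
- Section 4 derives the lower bounds. They apply to (RIPSA) even when $\mathbf S_F$ is a hyperplane and the geometric conditions of [1] hold.
- Section 5 proves square-summability of the errors without inertia, under a summability condition on the penalty, and completes the table.
- Section 6 treats ergodic rates for merely monotone $G$, forward steps, and parallel splitting.

None of the convergence theorems of [1] is used in the proofs.

# 2 Preliminaries

## 2.1 Basic definitions

For a nonempty closed convex set $K$, the symbols $\Pi_K$, $d(\cdot,K)$, $\mathcal N_K$ and $\sigma_K$ denote the projection, distance, normal cone and support function. We write $[t]_+=\max\{t,0\}$, and $\|\cdot\|_2$ for the $\ell^2$ norm of a real sequence. The resolvent of an operator $A$ is $J_r^A=(I+rA)^{-1}$.

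We use the following standard facts [20].

- A monotone operator $A$ is maximal if and only if $I+rA$ is onto for some, equivalently every, $r>0$ (Minty).
- Every monotone operator has a maximally monotone extension. A continuous monotone map defined on the whole space is maximal.
- The sum of two maximally monotone operators is maximal if the domain of one meets the interior of the domain of the other (Rockafellar).
- A maximally monotone operator has closed convex values and a sequentially strong-weak closed graph. If its range is bounded, its domain is the whole space.

## 2.2 Basic assumptions on bifunctions

We call a bifunction $F$ *standard* if:

(C1) $F(x,x)=0$, and $F(x,\cdot)$ is convex and lower semicontinuous, for every $x\in C$;

(C2) $F(x,y)+F(y,x)\le0$ for all $x,y\in C$;

(C3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$ for all $x,y,z\in C$.

In that case $\mathbf S_F$ is closed and convex. For $x\in\mathcal H$ and $r>0$, there is a unique $z=J_r^F(x)\in C$ such that

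$$rF(z,y)+\langle z-x,y-z\rangle\ge0\quad\text{for all }y\in C;$$

see [21, 22]. This map is the resolvent of the operator defined on $C$ by

$$A^F(x)=\{a\in\mathcal H:\ F(x,y)\ge\langle a,y-x\rangle\ \text{ for all } y\in C\}.$$

Let $\rho>0$. We say that (HEP) is *$\rho$-regular* if:

(A1) $F$ and $G$ are standard;

(A2) $G(x,y)+G(y,x)\le-\rho\|x-y\|^2$ for all $x,y\in C$;

(A3) there exist $\bar x\in\mathbf S_F$ and a *multiplier* $p\in\mathcal N_{\mathbf S_F}(\bar x)$ with $-p\in A^G(\bar x)$.

Then $\bar x$ is the unique solution, $A^G$ is $\rho$-strongly monotone, and $J_r^G$ is $(1+\rho r)^{-1}$-Lipschitz. In [1], the multiplier is obtained from qualification conditions. We call a $\rho$-regular problem *potential* if $A^G=\partial\psi$ for a proper convex lower semicontinuous function $\psi$.

The geometric conditions of [1] involve the Fitzpatrick transform

$$\mathcal F_F(x,q)=\sup_{v\in C}\{\langle q,v\rangle+F(v,x)\}.$$

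Our model lower level has $C=\mathcal H$ and

$$F_{K,\kappa}(x,y)=\varphi(y)-\varphi(x),\qquad \varphi=\kappa\, d(\cdot,K)+\tfrac12d(\cdot,K)^2,$$

where $K$ is a closed linear subspace and $\kappa>0$. Its solution set is $K$. For $x\in K$ we have $\partial\varphi(x)=\{q\in K^\perp:\|q\|\le\kappa\}$, so

$$J_r^{\lambda F_{K,\kappa}}(u)=\Pi_K(u)\quad\text{whenever } d(u,K)\le r\lambda\kappa. \tag{1}$$

*Remark 1* For $x\in K$ and $q\in K^\perp$,

$$\mathcal F_{F_{K,\kappa}}(x,q)-\sigma_K(q)=\tfrac12[\|q\|-\kappa]_+^2 .$$

This expression is finite and vanishes for small $q$. Hence conditions (H4) and (H5) of [1], and the geometric condition in [1, Theorem 2], hold whenever $\lambda_k\to\infty$. All our examples have $C=\mathcal H$ and $A^G(x)\neq\emptyset$ for every $x$, so they also satisfy (H1)–(H3) of [1].

## 2.3 Auxiliary lemmas

**Lemma 1** *Let $B$ be maximally monotone on $\mathcal H$ with bounded range, and let $A=\rho(I+B)$. Then*

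$$G_A(x,y)=\max_{a\in Ax}\langle a,y-x\rangle$$

*is standard on $\mathcal H\times\mathcal H$, satisfies (A2), and $A^{G_A}=A$.*

**Proof.** Each set $Ax$ is nonempty, convex and weakly compact. This gives (C1) and $A^{G_A}=A$. Strong monotonicity of $A$ gives (A2) and (C2). If $x_n\to x$, the maximizers $a_n\in Ax_n$ are bounded and their weak cluster points lie in $Ax$. Thus $G_A(\cdot,y)$ is upper semicontinuous, which gives (C3). ∎

**Lemma 2** *Let $B_1$ be maximally monotone, and suppose that its range contains a vector of norm less than $M$. There is a maximally monotone operator $B$, with values of norm at most $M$, such that:*

*(i) if $w\in B_1x$ and $\|w\|\le M$, then $w\in Bx$;*

*(ii) for all $y$ and $s>0$, the point $J_s^B(y)$ lies on the segment $[y,J_{s'}^{B_1}(y)]$ for some $s'\ge s$.*

**Proof.** Let $D$ be the closed ball of radius $M$ about $0$, and put $B=(B_1^{-1}+\mathcal N_D)^{-1}$. Rockafellar's theorem gives maximality, and (i) is immediate.

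Let $u=J_s^B(y)$ and $w=(y-u)/s$. Then $u=u'+\mu w$ with $\mu\ge0$ and $w\in B_1u'$. Hence $y=u'+(s+\mu)w$, that is, $u'=J_{s+\mu}^{B_1}(y)$. This proves (ii). ∎

**Lemma 3** *Let $\{\varepsilon_k\}_{k\ge1}$ be nonnegative and nonincreasing, with $\varepsilon_1>0$.*

*(i) If $\sum\varepsilon_k^2<\infty$, there is a positive, strictly decreasing sequence $\tau_k\ge\varepsilon_k$ such that $\{1/\tau_k\}$ is concave, $\tau_1\le2\varepsilon_1$ and $\|\tau\|_2\le2\|\varepsilon\|_2$.*

*(ii) If $\sum k\varepsilon_k^2<\infty$, there is a sequence $t_k\ge\varepsilon_k^2$, strictly decreasing to $0$, such that $\sum t_k^2/(t_k-t_{k+1})<\infty$.*

**Proof.** Put $\zeta_j=\varepsilon_j^2-\varepsilon_{j+1}^2$, so that $\varepsilon_k^2=\sum_{j\ge k}\zeta_j$.

(i) Define

$$\tau_k=\max_{j\ge1}\frac{2j}{j+k}\,\varepsilon_j .$$

The maximum is attained and positive, so $\tau$ is strictly decreasing. Also $\varepsilon_k\le\tau_k\le2\varepsilon_1$. The sequence $1/\tau_k$ is concave, being an infimum of affine functions of $k$. Since $j/(j+k)$ increases with $j$,

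$$\sum_k\tau_k^2\le\sum_k\sum_j\frac{4j^2}{(j+k)^2}\zeta_j\le4\sum_jj\zeta_j=4\|\varepsilon\|_2^2 .$$

(ii) Define $t_k=3\sum_j\zeta_j\big(\frac j{j+1}\big)^k$. This sequence decreases strictly to $0$. Since $(\frac j{j+1})^k>\frac13$ for $j\ge k$, we have $t_k\ge\varepsilon_k^2$. By the Cauchy–Schwarz inequality,

$$\frac{t_k^2}{t_k-t_{k+1}}\le3\sum_j(j+1)\zeta_j\Big(\frac j{j+1}\Big)^k .$$

Summing over $k\ge1$ gives the bound $3\sum_jj(j+1)\zeta_j=6\sum_kk\varepsilon_k^2$. ∎

We also use Hardy's inequality and its adjoint [23]. For nonnegative $\delta\in\ell^2$, both sequences

$$\Big\{\frac1k\sum_{j\le k}\delta_j\Big\}_k\quad\text{and}\quad\Big\{\sum_{j\ge k}\frac{\delta_j}j\Big\}_k\quad\text{have } \ell^2 \text{ norm at most } 2\|\delta\|_2. \tag{2}$$

# 3 Primal methods for hierarchical equilibrium problems

A *method* is a deterministic rule that is given $C$, $F$ and $\rho$. At iteration $k\ge1$, it uses the previous answers $u_1,\dots,u_{k-1}$ to choose an approximation $x_k$, a point $y_k$ and a step $r_k>0$. It then receives

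$$u_k=J_{r_k}^G(y_k).$$

Its memory and its computations are unrestricted. In particular, it may project onto $\mathbf S_F$. The method is *primal* if every $y_k$ belongs to the closed affine hull of $\mathbf S_F$.

The following scheme contains (RIPSA) and the splitting algorithms of [5, 6]. It allows inertia of either sign and of any depth.

**Algorithm (S)**

(1i) Choose $x_0,x_1$ and a map $g$.

(2i) Let $y_k$ be an affine combination of $x_0,\dots,x_k$, $z_1,\dots,z_{k-1}$ and $g(x_1),\dots,g(x_k)$.

(3i) Put $u_k=J_{r_k}^G(y_k)$, then $z_k=J_{r_k}^{\lambda_kF}(u_k)$.

(4i) Let $x_{k+1}$ be an affine combination of $z_k$ and the points listed in (2i).

The weights, steps and penalty parameters may be any deterministic functions of the points already computed. Algorithm (S) need not be primal on every problem, because $z_k$ may lie outside $\mathbf S_F$. On our examples, (1) will force $z_k\in\mathbf S_F$.

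The key construction takes place in $\ell^2$, with orthonormal basis $e_0,e_1,e_2,\dots$. The vector $e_0$ will be normal to $\mathbf S_F$. For short steps, a triangular structure lets the first undiscovered coordinate suppress all later ones. For long steps, a constant drift along $e_0$ carries the resolvent into a region where those later coordinates are inactive.

**Lemma 4** *Let $\{\varepsilon_k\}$ be nonzero, nonincreasing and square-summable, and put $M=8\|\varepsilon\|_2$. There exist a maximally monotone operator $B$ on $\ell^2$ with values of norm at most $M$, a vector $\xi\perp e_0$ and a number $0<\nu\le M/2$ such that:*

*(i) $-\xi-2\nu e_0\in B\xi$;*

*(ii) $\|\xi\|\le2\varepsilon_1$, and $\sum_{i\ge k}\langle\xi,e_i\rangle^2\ge\varepsilon_k^2$ for all $k\ge1$;*

*(iii) for all $k\ge1$ and all $s>0$,*

$$J_s^B\big(\operatorname{span}\{e_1,\dots,e_{k-1}\}\big)\subset E_k:=\operatorname{span}\{e_0,e_1,\dots,e_k\}.$$

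**Proof. Step 1. Definition.** Take $\tau$ from Lemma 3(i), and set, for $i\ge1$,

$$\nu=2\Big(\sum_{j\ge1}\tau_j\tau_{j+1}\Big)^{1/2},\qquad c_i=\Big(\frac{\tau_i+\tau_{i+1}}{\tau_i-\tau_{i+1}}\Big)^{1/2},\qquad \omega_i=\frac4\nu\cdot\frac{\tau_i\tau_{i+1}}{\tau_i-\tau_{i+1}} .$$

Since $\{1/\tau_i\}$ is increasing and concave, $\{\omega_i\}$ is positive and nondecreasing. Put $a_i=c_ie_i+\omega_ie_0$. For $x\in\ell^2$, define $T_1(x)=\tau_1$ and

$$m_i(x)=\big[2T_i(x)-\langle a_i,x\rangle\big]_+,\qquad T_{i+1}(x)=\min\{T_i(x)-m_i(x),\ \tau_{i+1}\}. \tag{3}$$

These functions are continuous, and $T_i(x)$ is nonincreasing in $i$. Without the cap $\tau_{i+1}$, recursion (3) would solve a linear complementarity problem with Murty's triangular matrix [19].

Define

$$B^{(n)}x=-\nu e_0-\sum_{i=1}^nm_i(x)a_i .$$

Let $B_0x=\lim_nB^{(n)}x$ at every point where this limit exists in norm.

**Step 2. Monotonicity.** Fix two points, and let $\Delta$ denote differences of values at these points. The map $[\cdot]_+$ is firmly nonexpansive, so

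$$\Delta m_i\,\big(2\Delta T_i-\langle a_i,\Delta x\rangle\big)\ge(\Delta m_i)^2 .$$

The map $\min\{\cdot,\tau_{i+1}\}$ is nonexpansive. Therefore

$$-\Delta m_i\langle a_i,\Delta x\rangle\ge(\Delta T_i-\Delta m_i)^2-(\Delta T_i)^2\ge(\Delta T_{i+1})^2-(\Delta T_i)^2 .$$

Summing and using $\Delta T_1=0$ shows that every $B^{(n)}$ is monotone. Hence $B_0$ is monotone. Let $B_1$ be a maximally monotone extension of $B_0$.

**Step 3. The solution.** Put

$$\xi=\sum_{i\ge1}(\tau_i^2-\tau_{i+1}^2)^{1/2}e_i .$$

Then $\sum_{i\ge k}\langle\xi,e_i\rangle^2=\tau_k^2$, which proves (ii).

Since $\langle a_i,\xi\rangle=\tau_i+\tau_{i+1}$, induction in (3) gives $T_i(\xi)=\tau_i$ and $m_i(\xi)=\tau_i-\tau_{i+1}$. Consequently

$$c_im_i(\xi)=\langle\xi,e_i\rangle,\qquad \sum_i\omega_im_i(\xi)=\frac4\nu\sum_i\tau_i\tau_{i+1}=\nu .$$

Thus $B_0\xi=-\xi-2\nu e_0$. Moreover,

$$\|B_0\xi\|^2=\tau_1^2+16\sum_i\tau_i\tau_{i+1}\le16\|\tau\|_2^2-7\tau_1^2<M^2 . \tag{4}$$

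In particular, $2\nu\le M$.

**Step 4. Property (iii) for $B_1$.** Let $y\in\operatorname{span}\{e_1,\dots,e_{k-1}\}$ and $s>0$. The map $B^{(k)}$ is continuous and monotone from $E_k$ to $E_k$. By Minty's theorem, there is $u\in E_k$ with $u+sB^{(k)}u=y$.

Write $m_i=m_i(u)$, $T_i=T_i(u)$ and $h=\langle u,e_0\rangle$. The coordinates $0$ and $k$ of the equation give

$$h\ge s\nu,\qquad \langle u,e_k\rangle=sc_km_k .$$

We claim that

$$2T_{k+1}\le\omega_kh. \tag{5}$$

If $sc_k^2\le1$, then (3) gives

$$m_k\ge2T_k-sc_k^2m_k-\omega_kh\ge 2T_k-m_k-\omega_kh .$$

Hence $2T_{k+1}\le2(T_k-m_k)\le\omega_kh$.

If $sc_k^2>1$, then

$$\omega_kh\ge\frac{\omega_k\nu}{c_k^2}=\frac{4\tau_k\tau_{k+1}}{\tau_k+\tau_{k+1}}\ge2\tau_{k+1}\ge2T_{k+1}.$$

This proves (5). For $j>k$ we obtain

$$2T_j-\langle a_j,u\rangle=2T_j-\omega_jh\le2T_{k+1}-\omega_kh\le0,$$

so $m_j=0$. Thus $B_0u=B^{(k)}u$, and $J_s^{B_1}(y)=u\in E_k$.

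**Step 5. Truncation.** By (4), Lemma 2 applies to $B_1$ and $M$. The resulting operator $B$ satisfies (i). It also satisfies (iii), because Step 4 holds for every step size and $E_k$ is convex. ∎

# 4 Lower bounds for the algorithm

In this section $\mathcal H$ is infinite-dimensional and $\rho>0$ is fixed.

## 4.1 One problem for all iterations

**Theorem 1** *Let $\{\varepsilon_k\}$ be nonzero, nonincreasing and square-summable, and put $M=8\|\varepsilon\|_2$. Let $F$ be a standard bifunction on $\mathcal H\times\mathcal H$ whose solution set is an infinite-dimensional closed subspace $K\ne\mathcal H$. Consider any method that, given $F$, takes all its points $y_k$ in $K$. Then there is $G=G_A$ such that (HEP) is $\rho$-regular and*

$$\|x_k-\bar x\|\ge\varepsilon_k\quad\text{for every }k\ge1.$$

*Moreover, $\|\bar x\|\le2\varepsilon_1$, $\|p\|\le\rho M$, and $\|a-\rho x\|\le\rho M$ whenever $a\in Ax$.*

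**Proof. Step 1. Embedding the operator.** Take $B,\xi,\nu$ from Lemma 4. Let $f_0\in K^\perp$ and $f_1,f_2,\ldots\in K$ be orthonormal, and let $U:\ell^2\to\mathcal H$ be the linear isometry with $Ue_i=f_i$.

The operator $UBU^*$ is monotone, with values of norm at most $M$. Its resolvent with step $s$ is $I+U(J_s^B-I)U^*$, which is everywhere defined, so it is maximal. Put $A=\rho(I+UBU^*)$ and $G=G_A$. By Lemma 1,

$$J_r^G(y)=\frac y{1+\rho r}+U(J_s^B-I)\Big(\frac{U^*y}{1+\rho r}\Big),\qquad s=\frac{\rho r}{1+\rho r}. \tag{6}$$

By Lemma 4(i), the problem is $\rho$-regular, with $\bar x=U\xi$ and $p=2\rho\nu f_0$. The three norm bounds follow. The last term of (6) has norm at most $sM$, so we also have

$$d(J_r^G(y),K)\le\rho rM\quad\text{for } y\in K. \tag{7}$$

**Step 2. Choice of the isometry.** We use a resisting oracle, as in [14]. Fix $f_0$. Suppose that $f_1,\dots,f_{k-1}$ and $u_1,\dots,u_{k-1}$ have been chosen. The method determines $x_k$, $y_k$ and $r_k$.

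Choose a unit vector $f_k\in K$ orthogonal to $f_1,\dots,f_{k-1}$ and to all $x_j,y_j$ with $j\le k$. Put

$$v_k=\frac1{1+\rho r_k}\sum_{1\le i<k}\langle y_k,f_i\rangle e_i,\qquad s_k=\frac{\rho r_k}{1+\rho r_k}.$$

By Lemma 4(iii), we can write $J_{s_k}^B(v_k)-v_k=\sum_{i=0}^k\theta_{ki}e_i$. Give the method the answer

$$u_k=\frac{y_k}{1+\rho r_k}+\sum_{i=0}^k\theta_{ki}f_i . \tag{8}$$

This induction defines $U$. Each $y_k$ is orthogonal to $f_0$ and to all $f_i$ with $i\ge k$, so $U^*y_k=(1+\rho r_k)v_k$. Comparing (6) and (8) gives $u_k=J_{r_k}^G(y_k)$. The constructed sequence is therefore the actual run of the method on $G$.

**Step 3. The error.** Since $x_k\perp f_i$ for all $i\ge k$, Lemma 4(ii) yields

$$\|x_k-\bar x\|^2\ge\sum_{i\ge k}\langle\xi,e_i\rangle^2\ge\varepsilon_k^2 .\qquad ∎$$

**Corollary 1** *Let $\{\varepsilon_k\}$ be as in Theorem 1. Consider Algorithm (S), in particular (RIPSA), with $\lambda_k\ge\underline\lambda>0$. Suppose that a closed linear hyperplane $K$ contains $x_0,x_1$ and satisfies $g(K)\subset K$. Such a hyperplane always exists when $g$ is constant. Then there is a $\rho$-regular problem with $F=F_{K,\kappa}$ and $\|p\|\le8\rho\|\varepsilon\|_2$ on which $\|x_k-\bar x\|\ge\varepsilon_k$ for all $k\ge1$.*

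**Proof.** Take $\kappa=\rho M/\underline\lambda$. Replace $J_{r_k}^{\lambda_kF}$ by $\Pi_K$ in (3i). The modified algorithm takes every $y_k$ in $K$, so Theorem 1 supplies a bifunction $G$. By (7), $d(u_k,K)\le r_k\lambda_k\kappa$. By (1) and induction, the original and modified algorithms have the same iterates on this problem. ∎

## 4.2 A prescribed number of iterations

For a finite horizon, we can drop the restrictions on $g$ and $\lambda_k$. A *black-box scheme* is a deterministic rule that is given $\rho$, but not $F$. It chooses arbitrary $y_k\in\mathcal H$ and $r_k,\lambda_k>0$, and observes only

$$z_k=J_{r_k}^{\lambda_kF}\circ J_{r_k}^G(y_k).$$

Its approximation $x_N$ is a function of $z_1,\dots,z_{N-1}$. This includes (RIPSA) with any prescribed parameters and any map $g$.

**Corollary 2** *Let $P>0$ and $N\ge1$. For every primal method, and for every black-box scheme, there is a $\rho$-regular problem with $\|p\|\le P$ on which*

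$$\|x_N-\bar x\|\ge\frac P{8\rho\sqrt N}.$$

*One can take $F=F_{K,\kappa}$ with $K$ a hyperplane, $G=G_A$ with $\|a-\rho x\|\le P$ for $a\in Ax$, and $\|\bar x\|\le P/(4\rho\sqrt N)$. For a black-box scheme, one can also arrange that $x_N\in K$.*

**Proof.** Take $\varepsilon_k=P/(8\rho\sqrt N)$ for $k\le N$, and $\varepsilon_k=0$ afterwards. Then $\rho M=P$, and Theorem 1 covers primal methods.

For a black-box scheme, postpone the choice of $f_0$. For $k<N$, choose $f_k\in\mathcal H$ with the orthogonality properties of Step 2 above. Answer with the vector $z_k$ obtained from (8) by deleting the term $i=0$.

Once $x_N$ is determined, choose orthonormal vectors $f_0,f_N,f_{N+1},\dots$, all orthogonal to $x_N$ and to the vectors $f_k,y_k$ with $1\le k<N$. Set $K=\{f_0\}^\perp$, and take $\kappa>0$ with $\lambda_k\kappa\ge P$ for all $k<N$.

For $k<N$, formula (6) gives $J_{r_k}^G(y_k)=z_k+\theta_{k0}f_0$, where $y_k,z_k\in K$. By (7) and (1), the true output of the composition is $z_k$. Step 3 above now applies to $x_N$. ∎

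# 5 Sharpness of the lower bounds

Dividing $F$ and $G$ by $\rho$ and multiplying the steps by $\rho$ leaves all resolvents unchanged. In the proofs of this section we therefore assume $\rho=1$, and we write $P=\|p\|$.

## 5.1 Square-summable errors without inertia

We measure the inexactness of the penalty by a uniform version of the quantity used in [1]:

$$\eta(\lambda)=\sup\Big\{\lambda\Big[\mathcal F_F\big(x,\tfrac q\lambda\big)-\sigma_{\mathbf S_F}\big(\tfrac q\lambda\big)\Big]:\ x\in\mathbf S_F,\ q\in\mathcal N_{\mathbf S_F}(x),\ \|q\|\le\|p\|\Big\}.$$

Equivalently, $\eta(\lambda)$ is the supremum of $\lambda F(v,x)+\langle q,v-x\rangle$ over these $x,q$ and all $v\in C$. We allow $\lambda=\infty$, with $J_r^{\infty F}=\Pi_{\mathbf S_F}$ and $\eta(\infty)=0$. The normalization above divides $p$ and $\eta$ by $\rho$.

Since $\langle q,v-x\rangle\le\|p\|\,d(v,\mathbf S_F)$, there are two basic examples. In each, the growth bound is assumed for all $v\in C$ and $x\in\mathbf S_F$.

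- If $F(v,x)\le-\kappa\,d(v,\mathbf S_F)$, then $\eta(\lambda)=0$ for $\lambda\ge\|p\|/\kappa$. This applies in Corollary 1 for all $\lambda\ge\underline\lambda$.
- If $F(v,x)\le-\frac\kappa2d(v,\mathbf S_F)^2$, then $\eta(\lambda)\le\|p\|^2/(2\kappa\lambda)$.

**Theorem 2** *Let (HEP) be $\rho$-regular, and consider*

$$x_{k+1}=J_{r_k}^{\lambda_kF}\circ J_{r_k}^G(x_k),\qquad r_k=\frac1{\rho k}.$$

*Put $\eta_k=\eta(\lambda_k)$, and assume that $\sum\eta_k<\infty$. Then*

$$\Big(\sum_{k\ge1}\|x_k-\bar x\|^2\Big)^{1/2}\le2\|x_1-\bar x\|+\frac{11\|p\|}\rho+3\Big(\frac1\rho\sum_{k\ge1}\eta_k\Big)^{1/2}, \tag{9}$$

*and $\|x_k-\bar x\|=o(k^{-1/2})$. If all $\eta_k$ vanish, then also*

$$\|x_N-\bar x\|^2\le\frac{2\|x_1-\bar x\|^2+6(N-1)\|p\|^2/\rho^2}{N(N+1)}. \tag{10}$$

Estimate (10) follows from the usual one-step argument, but its right-hand side is not summable when $p\neq0$. To obtain (9), we follow the fixed points of $\Pi_{\mathbf S_F}\circ J_r^G$ as $r$ decreases. Fixed points of compositions of resolvents are studied in [25], and the identity used in Step 1 goes back to Crandall and Pazy [24].

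**Proof. Step 1. The curve of fixed points.** For $r>0$, let $x(r)$ be the fixed point of the contraction $\Pi_{\mathbf S_F}\circ J_r^G$. Put $u(r)=J_r^G(x(r))$ and $p(r)=(u(r)-x(r))/r$. Also set $x(0)=u(0)=\bar x$ and $p(0)=p$. For every $r\ge0$,

$$p(r)\in\mathcal N_{\mathbf S_F}(x(r)),\qquad -p(r)\in A^G(u(r)),\qquad u(r)=x(r)+rp(r).$$

Let $r>s\ge0$, and write $\Delta u=u(r)-u(s)$ and $\Delta p=p(r)-p(s)$. Monotonicity of the normal cone and strong monotonicity of $A^G$ give

$$\|\Delta u\|^2\le-\langle\Delta p,\ rp(r)-sp(s)\rangle .$$

Since $2(rp(r)-sp(s))=(r+s)\Delta p+(r-s)(p(r)+p(s))$, it follows that

$$2\|\Delta u\|^2+(r+s)\|\Delta p\|^2\le(r-s)\big(\|p(s)\|^2-\|p(r)\|^2\big). \tag{11}$$

Thus $\|p(r)\|$ is nonincreasing in $r$ and bounded by $P$. Taking $s=0$ gives

$$\|x(r)-\bar x\|\le\|u(r)-\bar x\|\le P\sqrt{r/2}. \tag{12}$$

**Step 2. Increments of the curve.** Take $r=1/k$ and $s=1/(k+1)$. Define

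$$\chi_k=\|p(s)\|^2-\|p(r)\|^2,\qquad \delta_k=(k+1)\|x(r)-x(s)\|.$$

Then $\chi_k\ge0$ and $\sum\chi_k\le P^2$. We have

$$x(r)-x(s)=\Delta u-s\Delta p-(r-s)p(r),\qquad \frac{s^2}{r+s}\le\frac16 .$$

By the Cauchy–Schwarz inequality and (11),

$$\big(\|\Delta u\|+s\|\Delta p\|\big)^2\le\Big(\frac12+\frac16\Big)\frac{\chi_k}{k(k+1)} .$$

Hence $\delta_k\le\sqrt{4\chi_k/3}+P/k$, and

$$\|\delta\|_2\le\Big(\frac2{\sqrt3}+\frac\pi{\sqrt6}\Big)P\le\frac52P .$$

By (12), $x(1/k)\to\bar x$. Together with (2), this yields

$$\|x(1/k)-\bar x\|\le w_k:=\sum_{j\ge k}\frac{\delta_j}j,\qquad \|w\|_2\le5P. \tag{13}$$

**Step 3. The penalty step.** Let $x\in\mathbf S_F$ and $q\in\mathcal N_{\mathbf S_F}(x)$ with $\|q\|\le P$. For $z=J_r^{\lambda F}(u)$ and $\lambda<\infty$,

$$\langle z-u,z-x\rangle\le r\lambda F(z,x)\le r\eta(\lambda)-r\langle q,z-x\rangle .$$

Thus $\|z-x\|^2\le\langle u-x-rq,z-x\rangle+r\eta(\lambda)$, and so

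$$\|z-x\|^2\le\|u-x-rq\|^2+2r\eta(\lambda). \tag{14}$$

For $\lambda=\infty$, the same inequality follows from $x=\Pi_{\mathbf S_F}(x+rq)$.

**Step 4. Tracking the curve.** Apply (14) with $x=x(1/k)$, $q=p(1/k)$ and $u=J_{1/k}^G(x_k)$. Since $J_{1/k}^G$ is $\frac k{k+1}$-Lipschitz,

$$\|x_{k+1}-x(1/k)\|^2\le\Big(\frac k{k+1}\Big)^2\|x_k-x(1/k)\|^2+\frac{2\eta_k}k .$$

For $D_k=k\|x_k-x(1/k)\|$, this implies

$$D_{k+1}\le(D_k^2+8k\eta_k)^{1/2}+\delta_k .$$

By induction, $D_k\le D_1+(8\sum_{j<k}j\eta_j)^{1/2}+\sum_{j<k}\delta_j$. Therefore

$$\|x_k-\bar x\|\le w_k+\frac{D_1}k+\frac1k\Big(8\sum_{j<k}j\eta_j\Big)^{1/2}+\frac1k\sum_{j<k}\delta_j . \tag{15}$$

Use (13), (12), the bound $\sum_{k>j}k^{-2}\le1/j$, and (2), respectively. The four terms in (15) have $\ell^2$ norms at most

$$5P,\qquad \frac\pi{\sqrt6}\Big(\|x_1-\bar x\|+\frac P{\sqrt2}\Big),\qquad \Big(8\sum_j\eta_j\Big)^{1/2},\qquad 5P .$$

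This proves (9).

Each term is also $o(k^{-1/2})$. Indeed, $w$ is nonincreasing and square-summable, $\sum_{j<k}j\eta_j=o(k)$ by Kronecker's lemma, and $\sum_{j<k}\delta_j=o(\sqrt k)$ because $\delta\in\ell^2$.

**Step 5. The pointwise bound.** Let $r=1/k$, $X=x_k-\bar x$ and $Y=J_r^G(x_k)-\bar x$. Strong monotonicity gives $(1+r)\|Y\|^2\le\langle Y,X+rp\rangle$. If $\eta_k=0$, then (14) yields

$$\begin{aligned}
\|x_{k+1}-\bar x\|^2\le\|Y-rp\|^2&\le2\langle Y,X\rangle-(1+2r)\|Y\|^2+r^2P^2\\
&\le\frac k{k+2}\|X\|^2+\frac{P^2}{k^2}.
\end{aligned}$$

Multiply by $(k+1)(k+2)$, use $(k+1)(k+2)\le6k^2$, and sum over $k<N$. This proves (10). ∎

*Remark 2* With $\lambda_k=\infty$ and $x_1=\Pi_{\mathbf S_F}(0)$, the iteration is primal. Consider the $\rho$-regular problems with $\|p\|\le P$ and $\|\bar x\|\le P/\rho$ in infinite dimension. By Corollary 2 and (10), the best worst-case error of a primal method at iteration $N$ lies between

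$$\frac{P}{8\rho\sqrt N}\qquad\text{and}\qquad\frac{\sqrt6\,P}{\rho\sqrt N}.$$

## 5.2 Faster convergence with a dual variable or a potential

The algorithms in the next proof use known acceleration mechanisms. The first is a Peaceman–Rachford iteration with variable steps, in the spirit of [7–9]. The second combines smoothing and inertia, as in [10, 11]. We need their rates in a summable form.

**Proposition 1** *(i) There is a method for which $\sum k\|x_k-\bar x\|^2<\infty$ on every $\rho$-regular problem.*

*(ii) There is a primal method with the same property on every potential $\rho$-regular problem.*

**Proof.** (i) Take $x_1=v_1\in\mathbf S_F$ and $p_1=0$, and iterate

$$\begin{aligned}
u_k&=J_{1/k}^G(v_k-p_k/k), & a_k&=k(v_k-u_k)-p_k,\\
v_{k+1}&=\Pi_{\mathbf S_F}\big(u_k-a_k/(k+1)\big), & p_{k+1}&=(k+1)(u_k-v_{k+1})-a_k .
\end{aligned}$$

Then $a_k\in A^G(u_k)$ and $p_k\in\mathcal N_{\mathbf S_F}(v_k)$. Put

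$$X_k=v_k-\bar x,\quad Q_k=p_k-p,\quad Y_k=u_k-\bar x,\quad W_k=a_k+p .$$

We have $\langle X_k,Q_k\rangle\ge0$ and $\langle Y_k,W_k\rangle\ge\|Y_k\|^2$. Moreover,

$$kY_k+W_k=kX_k-Q_k,\qquad (k+1)X_{k+1}+Q_{k+1}=(k+1)Y_k-W_k .$$

Let $V_k=k^2\|X_k\|^2+\|Q_k\|^2$. Taking squared norms in these two identities gives

$$(k^2+2k)\|Y_k\|^2+\|W_k\|^2\le V_k,\qquad V_{k+1}\le(k^2-1)\|Y_k\|^2+\|W_k\|^2 .$$

Thus $\sum(2k+1)\|Y_k\|^2\le V_1$. The approximations $x_{k+1}=u_k$ have the required property.

(ii) Let $A^G=\partial\psi$. The Moreau envelope $\psi_s$ has gradient $(I-J_s^G)/s$, which is $1/s$-Lipschitz and $1/(1+s)$-strongly monotone. Its projected gradient map on $\mathbf S_F$, with step $s$, is $\Pi_{\mathbf S_F}\circ J_s^G$. Hence its minimizer on $\mathbf S_F$ is the point $x(s)$ from the proof of Theorem 2.

The inertial projected gradient method FISTA [26] (see [27] for Hilbert spaces) evaluates this map only at affine combinations of points of $\mathbf S_F$. After $n$ steps from $v\in\mathbf S_F$, it returns $v'\in\mathbf S_F$ with

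$$\psi_s(v')-\psi_s(x(s))\le\frac{2\|v-x(s)\|^2}{s(n+1)^2}.$$

For $s=4^{-j}$ and $n=12\cdot2^j$, strong convexity then gives $\|v'-x(s)\|\le\frac14\|v-x(s)\|$.

Run these stages for $j=0,1,\dots$, and let $v_j$ be the starting point of stage $j$. By (13), the numbers $b_j=2^j\|v_j-\bar x\|$ satisfy

$$b_{j+1}\le\tfrac12b_j+\tfrac52\,2^jw_{4^j}.$$

Since $w$ is nonincreasing and square-summable, $\sum_j4^jw_{4^j}^2<\infty$. Hence $b\in\ell^2$.

During stage $j$, output $x_k=v_j$. This stage contains $12\cdot2^j$ indices, each at most $24\cdot2^j$. Therefore $\sum k\|x_k-\bar x\|^2\le288\sum b_j^2<\infty$. ∎

**Proposition 2** *Let $\mathcal H$ be infinite-dimensional, and let $\{\varepsilon_k\}$ be nonzero and nonincreasing with $\sum k\varepsilon_k^2<\infty$. For every method there is a potential $\rho$-regular problem on which $\|x_k-\bar x\|\ge\varepsilon_k$ for all $k\ge1$.*

**Proof. Step 1. A family of problems.** Choose a closed subspace $K$ such that $K$ and $K^\perp$ are infinite-dimensional, and let $F=F_{K,1}$. Take $t$ from Lemma 3(ii), and put $\xi_i=(t_i-t_{i+1})^{1/2}$. Given orthonormal sequences $\{f_i\}\subset K$ and $\{f_i'\}\subset K^\perp$, define

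$$\bar x=\sum_{i\ge1}\xi_if_i,\qquad p=\sum_{i\ge1}\frac{t_i+t_{i+1}}{\xi_i}f_i' .$$

Both series converge by Lemma 3(ii). The vectors

$$h_0=\xi_1(f_1+f_1'),\qquad h_i=\xi_i(f_i-f_i')+\xi_{i+1}(f_{i+1}+f_{i+1}')\quad(i\ge1)$$

are pairwise orthogonal, and their sum is $2\bar x$. Thus $\bar x$ belongs to

$$V=\tfrac12h_0+\overline{\operatorname{span}}\{h_i:i\ge1\}.$$

For $i\ge1$,

$$\langle\bar x+p,h_i\rangle=\xi_i^2+\xi_{i+1}^2-t_i+t_{i+2}=0 .$$

Let $\mu=\|\bar x+p\|$, a number that depends only on $t$. Put $\psi=\frac12\|\cdot\|^2+\mu\,d(\cdot,V)$. Then $-p\in\partial\psi(\bar x)$. By Lemma 1, $G=G_{\partial\psi}$ defines a potential $1$-regular problem with solution $\bar x$.

**Step 2. Choice of the vectors.** Put $y'=y/(1+r)$. The point $J_r^G(y)$ is obtained by moving $y'$ towards $\Pi_V(y')$ through the distance $\min\{\mu r/(1+r),\,d(y',V)\}$. If $y\perp f_i,f_i'$ for all $i\ge k$, then

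$$\Pi_V(y')=\tfrac12h_0+\sum_{1\le i<k}\frac{\langle y',h_i\rangle}{\|h_i\|^2}h_i .$$

In that case $J_r^G(y)$ is determined by $y$, $r$ and the vectors $f_i,f_i'$ with $i\le k$.

Once the method has produced $x_k$ and $y_k$, choose unit vectors $f_k\in K$ and $f_k'\in K^\perp$. Take them orthogonal to the earlier basis vectors and to all $x_j,y_j$ with $j\le k$, and answer by the formula above. All answers agree with the final problem. Finally,

$$\|x_k-\bar x\|^2\ge\sum_{i\ge k}\xi_i^2=t_k\ge\varepsilon_k^2 .\qquad ∎$$

## 5.3 The unavoidable sequences

**Theorem 3** *Let $\mathcal H$ be infinite-dimensional, let $\rho>0$, and let $\{\varepsilon_k\}$ be nonnegative and nonincreasing.*

*(i) The sequence is unavoidable for primal methods on $\rho$-regular problems if and only if $\sum\varepsilon_k^2<\infty$.*

*(ii) If all methods are allowed, or only potential $\rho$-regular problems are considered, or both, it is unavoidable if and only if $\sum k\varepsilon_k^2<\infty$.*

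**Proof.** The zero sequence is trivially unavoidable. In (i), sufficiency follows from Theorem 1. Necessity follows from Theorem 2 with $\lambda_k=\infty$ and $x_1\in\mathbf S_F$. In (ii), sufficiency follows from Proposition 2 and necessity from Proposition 1. ∎

# 6 Comments on Particular Cases

## 6.1 Monotone bifunctions and ergodic averages

Without strong monotonicity, a usual measure of accuracy at $x\in\mathbf S_F$ is

$$\operatorname{Gap}_R(x)=\sup\{G(y,x):\ y\in\mathbf S_F,\ \|y\|\le R\}.$$

Let $\mathcal P(L,R)$ be the class of problems with standard $F,G$ and a solution of norm at most $R$, such that $G(y,\cdot)$ is $L$-Lipschitz whenever $y\in\mathbf S_F$ and $\|y\|\le R$.

**Corollary 3** *Let $\mathcal H$ be infinite-dimensional, $L,R>0$ and $N\ge2$. Consider a black-box scheme, or a primal method whose approximations lie in $\mathbf S_F$. There is a problem in $\mathcal P(L,R)$ on which $x_N\in\mathbf S_F$ and*

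$$\operatorname{Gap}_R(x_N)\ge\frac{LR}{192\sqrt N}.$$

*Conversely, $N-1$ splitting steps with exact projection and no inertia, followed by averaging, give a gap of at most $LR/\sqrt{N-1}$ on the whole class.*

**Proof.** Apply Corollary 2 with $\rho=L/(3R\sqrt N)$ and $P=2L/3$. Then $\|\bar x\|\le R/2$ and $\|x_N-\bar x\|\ge R/4$. For $\|y\|\le R$ and $a\in Ay$, we have $\|a\|\le\rho R+P\le L$. So the problem belongs to $\mathcal P(L,R)$.

Let $v\in K$ be the unit vector in the direction of $x_N-\bar x$, and put $y=\bar x+\frac R8v$. Since $p\perp K$, strong monotonicity gives $\langle a,v\rangle\ge\rho R/8$ for $a\in Ay$. Hence $G(y,x_N)\ge\rho R^2/64$, which is the claimed lower bound.

The upper bound is a standard computation. Let $x_1=\Pi_{\mathbf S_F}(0)$, $u_k=J_r^G(x_k)$ and $x_{k+1}=\Pi_{\mathbf S_F}(u_k)$. For $y\in\mathbf S_F$ with $\|y\|\le R$,

$$\begin{aligned}
2rG(y,x_{k+1})&\le2rG(y,u_k)+2rL\|u_k-x_{k+1}\|\\
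&\le\|x_k-y\|^2-\|x_{k+1}-y\|^2-\|u_k-x_{k+1}\|^2+2rL\|u_k-x_{k+1}\|\\
&\le\|x_k-y\|^2-\|x_{k+1}-y\|^2+r^2L^2 .
\end{aligned}$$

Sum over $k<N$, with $r=R/(L\sqrt{N-1})$ and $\|x_1-y\|\le R$. Convexity of $G(y,\cdot)$ gives the bound for the mean of $x_2,\dots,x_N$. ∎

## 6.2 Forward-backward and parallel schemes

**A. Forward steps.** Forward-backward versions of (RIPSA) are proposed as future work in [1]. Theorem 1 remains true if the method may request an element of $A^G(y_k)$, selected by the oracle, in place of a resolvent.

Indeed, the least-norm element $B^\circ v$ of $Bv$ is the limit of $(v-J_s^Bv)/s$ as $s\downarrow0$ [20]. By Lemma 4(iii), it belongs to $E_k$ when $v\in\operatorname{span}\{e_1,\dots,e_{k-1}\}$. The answer $\rho(y_k+UB^\circ U^*y_k)$ therefore involves only $y_k$ and $f_0,\dots,f_k$, and the proof is unchanged.

**B. Parallel splitting.** In the black-box example of Corollary 2, let $\Sigma=2\Pi_K-I$, $A_1=A$ and $A_2=\Sigma A\Sigma$. Both operators are maximal and $\rho$-strongly monotone, with $-p\in A_1\bar x$ and $p\in A_2\bar x$. For $y\in K$,

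$$\tfrac12\big(J_r^{A_1}+J_r^{A_2}\big)(y)=\Pi_K\big(J_r^A(y)\big).$$

All evaluation points in that example lie in $K$. Hence the lower bound $P/(8\rho\sqrt N)$ also holds for deterministic algorithms that seek the zero of $A_1+A_2$ and observe only the mean of the two resolvents at a common point and with a common step.

# 7 Conclusion and Perspectives

For strongly monotone hierarchical equilibrium problems with a multiplier, in infinite dimension, square-summability describes exactly the error sequences that deterministic primal methods cannot avoid. Splitting with exact projection already attains this limit. Inertia, relaxation and anchoring cannot improve its worst-case order $N^{-1/2}$. A dual variable does improve it, and so does inertia when the upper level is a minimization problem.

The lower bounds concern split resolvents, so they do not apply to schemes that evaluate $J_r^{\lambda F+G}$. We have not treated randomized methods or a fixed finite dimension. Our examples for (RIPSA) use an exact penalty and a nonlinear upper level. It remains to determine its best rate for smooth penalties, and the best rate of primal methods when $A^G$ is affine.
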